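# RCC with Definable Linear or Monotone Units of Bounded Dimension Cannot Beat Guessing on Certain FSA, Even with Exact Arithmetic and Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Ring (1998) showed that Recurrent Cascade Correlation (RCC) networks whose units take a fixed finite number of values cannot model certain ring-shaped finite-state automata (FSA). This paper allows real-valued units and proves a stronger form of failure. For every $d$ there is a ring FSA on which, for random input, the time-averaged accuracy of the network tends to that of guessing, for any finite number of units. Each unit must be monotone in its own scalar state, or affine in its own state of dimension at most $d$. The transfer functions and readout must be definable in an o-minimal structure, as the usual ones are. No margin, continuity, or bound on the states or precision is assumed. The weights may change arbitrarily or randomly at every step, independently of the input. The size of the ring is doubly exponential in $d$. Optimal sizes are obtained for $k$-valued units with $k\ge4$ and for scaled orthogonal units with $d\ge71$.

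## 1 Introduction

An RCC network (Fahlman, 1991) is a stack of units in which information moves only upward, apart from a link from each unit to itself. A unit with finitely many values can remember little. A real-valued unit can record its entire input, and the question is whether the units above it can make use of that record.

With input letters $a(t)$ and weight vectors $\theta(t)$, a network of $N$ units computes

$$V_j(t)=f_j\big(\theta(t),a(t),V_1(t-1),\dots,V_{j-1}(t-1),V_j(t-1)\big), \tag{1}$$

$$\mathrm{out}(t)=f_{\rm out}\big(\theta(t),V_1(t),\dots,V_N(t)\big). \tag{2}$$

The current values of the lower units are functions of the arguments in (1), so a unit may read those too. These functions, together with the set $\Theta\subseteq\mathbb R^n$ of permitted weight vectors, form the *architecture*. We make two assumptions about it.

First, the architecture is *definable in an o-minimal expansion of the real field* (van den Dries, 1998). This means that every subset of $\mathbb R$ described by a first-order formula in the architecture, arithmetic and real constants is a finite union of points and intervals. Section 4 gives examples.

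Second, each unit is of one of the following kinds, according to the map $x\mapsto f_j(\dots,x)$ that it applies to its own state. We assign each kind a number, its *capacity*, and write $L(d)=2^{(d+12)2^d}$.

| Kind | Map applied to the unit's own state | Capacity |
|---|---|---|
| discrete | any map of $\{1,\dots,k\}$ to itself | $k$ |
| monotone | any non-decreasing or non-increasing map of $\mathbb R$ | $2$ |
| orthogonal | $Ax+b$ on $\mathbb R^d$, with $A$ a scalar multiple of an orthogonal matrix | $4$ if $d\le2$, otherwise $\max(d,71)+1$ |
| linear | $Ax+b$ on $\mathbb R^d$, with $A$ any matrix | $L(d)+1$ |

The map, including $A$, $b$ and the direction of monotonicity, may depend on all the other arguments in (1).

The ring FSA $RF^m$ has the residues modulo $m$ as both its states and its letters. Letter $a$ exchanges states $a$ and $a+1$ and leaves the others alone. We prove that if $m\ge5$ exceeds the capacity of every unit, then on random input the expected fraction of steps at which the network names the correct state tends to $1/m$. The convergence is uniform over all initial states and weight sequences.

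## 2 Existing Proofs

Giles et al. (1995) and Kremer (1996) treated sigmoid and threshold units by bounding the periods of their oscillations. Knorozova and Ronca (2024) showed that sign and tanh cascades with positive self-weights and a continuous readout recognize exactly the star-free regular languages.

Ring's (1998) theorem states that $k$-valued units cannot model $RF^{k+1}$, whatever their transfer functions. For $k\ge4$ this also follows from Krohn and Rhodes (1965). For $k=3$ it fails if the output may be read from all units, because the symmetric group on four points has composition factors of orders 2 and 3. Our condition $m\ge5$ therefore cannot simply be dropped.

Cascades of linear units are now studied as state-space models. Merrill et al. (2024) gave limitations at logarithmic precision, conditional on $\mathsf{TC}^0\ne\mathsf{NC}^1$. Shakerinava et al. (2026) showed that complex diagonal models at finite precision track only solvable groups. Shikder et al. (2026) and Jia (2026) treat single layers and restricted stacks in exact arithmetic, the latter using o-minimal geometry.

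The closest result is that of Rochau (2027). Using enveloping semigroups, he characterizes the finite groups decided by linear stacks of given depth and block sizes. He requires bounded reachable states, continuity on their closure, and correct outputs with a uniform margin. Under those assumptions his bounds are sharp. We assume definability instead, which admits growing states, discontinuous gates and vanishing margins. We also allow time-varying weights, and we rule out any lasting advantage over guessing.

Several ideas below are borrowed:

- Dynamics on spaces of types is due to Newelski (2009).
- The construction of an invariant measure follows Glasner (1976).
- The use of packing bounds follows Alon et al. (2019), and the eigenvalue argument follows Gowers (2008).
- The determinant test for non-oscillation is a discrete form of Pólya's (1922).
- Non-oscillation for first-order difference equations was studied by Boshernitzan (1984).
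- The recurrence argument uses the essential values of Schmidt (1977).

## 3 Details of the Proof

The proof is an induction on the units. Lemmas 1–5 show that, if the lower units cannot distinguish certain long words, then one further unit cannot distinguish a suitable subfamily of them. Lemmas 6 and 7 transfer this to random input.

Throughout, $m\ge5$, $\Sigma$ is the alphabet of $RF^m$, and $G=\mathrm{Alt}(m)$. A word $w$ induces a permutation $\eta(w)\in\mathrm{Sym}(m)$ of the states. Words are written from right to left, so that $ww'$ applies $w'$ first.

From now on, *definable* means definable without parameters from the ordered real field and the architecture. The *state* of the first $j$ units at time $t$ is

$$\big(\theta(t),\theta(t+1),\dots;\ V_1(t),\dots,V_j(t)\big).$$

A letter maps each state to the next, and each new coordinate is a definable function of finitely many old ones.

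The *type* of a state is the collection of definable conditions that it satisfies. We allow coordinates in elementary extensions of the reals. Types form a compact metrizable space in which definable sets are clopen. On this space words act continuously and the readout is continuous, even when (1) and (2) are discontinuous. The standard part of a bounded element $x$ is written $\operatorname{st}x$.

We use the following facts about o-minimal fields (van den Dries, 1998):

- The definable closure of a set is an elementary substructure, and the types of a single element over it are linearly ordered.
- A definable family of sets has finite VC dimension.
- *Hardt's theorem.* For a definable family of finite partitions of a set $Y$, the parameters split into finitely many definable cells. Over each cell, homeomorphisms of $Y$ that depend continuously on the parameter carry one fixed partition to the members of the family.

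Let $\beta\Sigma^*$ be the compact semigroup of ultrafilters on words (Hindman and Strauss, 1998). It acts on types, and on measures on types, by $sx=\lim_{w\to s}wx$, and $\eta$ extends to it. The maps $s\mapsto sx$ and $s\mapsto st$ are continuous, but $x\mapsto sx$ need not be. Every nonempty closed subsemigroup contains an idempotent.

Call a closed subsemigroup $S$ *minimal* if $\eta(S)=G$ and no smaller closed subsemigroup has this property. By compactness and Zorn's lemma, every closed subsemigroup with image $G$ contains a minimal one. An *$S$-space* is a compact Hausdorff space on which $S$ acts with each map $s\mapsto sx$ continuous.

**Lemma 1** *Let $S$ be minimal and let $u\in S$ be idempotent.*

*(a) $Ss=S$ for all $s\in S$, and $uS$ is a group with image $G$. A point of an $S$-space that is fixed by $uS$ is fixed by $S$.*

*(b) If there is a nontrivial continuous homomorphism $\rho:S\to O(n)$, then $n\ge3$ and $m\le\max(n,71)+1$.*

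*(c) If an orbit $X=Sq$ in an $S$-space has more than one point, then there are a proper subgroup $K<G$ and a continuous map $\kappa:X\to G/K$ with $\kappa(sx)=\eta(s)\kappa(x)$. In particular, $|X|\ge m$.*

**Proof:** (a) The set $Ss$ is a closed subsemigroup with image $G$, so it equals $S$. Hence $su=s$ for all $s$, and every $s$ has a $t$ with $ts=u$. It follows that $uS$ is a group with identity $u$. A stabilizer containing $uS$ is a closed subsemigroup with image $G$, so it is $S$.

(b) The image $H=\rho(S)$ is a compact group. The subgroup $\eta(\ker\rho)=\eta(uS\cap\ker\rho)$ is normal in $G$. It is proper by minimality, and therefore trivial. So $G$ is a continuous quotient of $H$. Subgroups of $O(2)$ are solvable, which gives $n\ge3$.

Some finite subgroup of $H$ meets every component of $H$ (Borel and Serre, 1964), and it maps onto $G$. For $n\ge71$, every finite subgroup of $GL_n(\mathbb C)$ has an abelian normal subgroup of index at most $(n+1)!$ (Collins, 2007). Thus $m!/2\le(\max(n,71)+1)!$, which gives the bound.

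(c) Put $q_0=uq$, so that $X=Sq_0$. Let $K$ be the image of the stabilizer of $q_0$. It is proper by minimality. If $sq_0=tq_0$, choose $r$ with $rt=u$. Then $rs$ fixes $q_0$, so $\eta(s)K=\eta(t)K$. Hence $\kappa(sq_0)=\eta(s)K$ is well defined. It is continuous because $S\to X$ is a quotient map. Finally, a proper subgroup of $G$ has index at least $m$. ∎

Now consider one unit, with state $x$, above a lower state $y$. For a type $p$ of $y$, let $X_p$ be the space of types of $(y,x)$ that extend $p$.

**Lemma 2** *Let $Z$ be a compact set of probability measures on $X_p$, and let $\nu$ lie in its closed convex hull. Given finitely many definable sets $D$ and $\varepsilon>0$, there is an average $\nu'$ of finitely many members of $Z$ such that, for each of these sets,*

$$|(s\nu)(D)-(s\nu')(D)|\le\varepsilon\qquad\text{for all }s\in\beta\Sigma^*.$$

**Proof:** The sets $w^{-1}D\cap X_p$ form a countable class of finite VC dimension. Indeed, finitely many types in $X_p$ can be realized with the same $y$. For fixed $y$, the sets in question are subsets of a $k$-point set, or unions of boundedly many intervals, or affine preimages of fibres of $D$. The last belong to a single definable family.

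Write $\nu$ as the barycentre of a probability measure on $Z$. Sample $\zeta_1,\dots,\zeta_n$ independently from that measure, and then sample one point from each $\zeta_i$. The points are independent with law $\nu$. Their empirical measure therefore converges to $\nu$ in expectation, uniformly on the class (Vapnik and Chervonenkis, 1971). By Jensen's inequality, so does $\frac1n\sum\zeta_i$. Choose an outcome with error at most $\varepsilon$ and let $w\to s$. ∎

The next lemma is where the dimension of a general linear unit limits it.

**Lemma 3** *Let $S$ be minimal and fix $p$. Suppose that words act on the unit by $x\mapsto A_w(y)x$ in dimension $r\le2^d$, and that $m>L(d)+1$. Then, for every $q\in X_p$ and every definable row vector $\xi(y)$, the sign of $\xi(y)x$ is constant on $X=Sq$.*

**Proof:** Call the sets $\{\xi(y)x>0\}$ and their complements *half-spaces*. Preimages of half-spaces under words are half-spaces. So identifying the types in $X$ that lie in the same half-spaces gives an $S$-space.

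Suppose that this space has more than one point. Lemma 1(c) gives a map $\kappa:X\to G/K$ which, by compactness, depends on only finitely many half-spaces. We shall construct a representation of $S$ that contradicts Lemma 1(b).

*An invariant measure.* By Lemma 2, the closed convex hull of a compact $S$-invariant set of measures on $X_p$ is invariant. In particular, the probability measures on $X$ form an invariant set. Choose a minimal nonempty closed convex invariant subset $C$ of it.

For $\nu,\nu'\in C$, the compact orbit of $(\nu+\nu')/2$ has closed convex hull $C$. By Milman's theorem this orbit contains an extreme point of $C$, so $s\nu=s\nu'$ for some $s\in S$. Multiplying by $t$ with $ts=u$ gives $u\nu=u\nu'$. Thus $uC$ is a single measure $\mu$. It is fixed by $uS$, and hence by $S$.

Under any $S$-invariant probability measure on $X$, the values of $\kappa$ are equally likely. To see this, extend $\kappa$ to a definable function, approximate the measure by point masses in $X$ using Lemma 2, and apply $\kappa(sx)=\eta(s)\kappa(x)$. Each value therefore has probability at most $1/2$.

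*An action on $L^2(\mu)$.* We use Haussler's (1995) bound: in a class of VC dimension at most $r$, any family whose pairwise symmetric differences have probability at least $\varepsilon$ has at most

$$e(r+1)(2e/\varepsilon)^r \tag{3}$$

members.

Let $f$ be a finite linear combination of indicators of definable sets. By this bound and the proof of Lemma 2, the functions $f\circ w$ form a totally bounded subset of $L^2(\mu)$. So $U_sf=\lim_{w\to s}f\circ w$ exists in norm and is continuous in $s$.

For $s\in S$, the equality $s\mu=\mu$ makes $U_s$ an isometry, and it extends to $L^2(\mu)$. It preserves constants, absolute values and products of bounded functions, and $U_{st}=U_tU_s$. The common fixed vectors therefore form $L^2(\mathcal I)$ for some $\sigma$-algebra $\mathcal I$. Since $U_s(1_Ef)=1_EU_sf$ for $E\in\mathcal I$, conditioning $\mu$ on such a set gives another invariant measure.

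*A balanced half-space.* Work over the definable closure of a realization of $p$. Triangulate the finite arrangement of hyperplanes that determines $\kappa$. This partitions the space into finitely many relatively open simplicial cones. Each cone is the intersection of at most $2r$ half-spaces and carries at most one value of $\kappa$.

Put $\alpha=1/(4r)$. After conditioning on a set in $\mathcal I$, we may assume that, for each of these finitely many half-spaces $H$, the function $\mathbb E[1_H\mid\mathcal I]$ stays in one of the ranges

$$[0,\alpha),\qquad[\alpha,1-\alpha],\qquad(1-\alpha,1].$$

Suppose that the middle range never occurs. Every cone has measure at most $1/2=1-2r\alpha$, so one of its defining half-spaces has measure less than $\alpha$. These small half-spaces cover the whole space. By Helly's theorem, applied to their complements, at most $r+1$ of them already cover it. This is impossible because $(r+1)\alpha<1$. Fix a half-space $H$ in the middle range.

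*A small representation.* Put $f=1_H-\mathbb E[1_H\mid\mathcal I]$ and $v=\|f\|^2$. Then $v\ge\alpha(1-\alpha)\ge3/(16r)$. The orbit $\Omega=\{U_sf:s\in S\}$ is compact and orthogonal to the fixed vectors. Each $U_s$ maps it isometrically into itself, and hence onto itself.

We have $U_sf-U_tf=U_s1_H-U_t1_H$, and the half-spaces $w^{-1}H$ have VC dimension at most $r$ on $X$. By (3) with $\varepsilon=v/4$, the set $\Omega$ splits into

$$n\le e(r+1)(116r)^r$$

parts of diameter at most $\sqrt v$. Two vectors in the same part have inner product at least $v/2$.

Give $\Omega$ a probability measure invariant under its compact isometry group, and let $Q=\int\langle\cdot,g\rangle g\,dg$. This positive operator commutes with every $U_s$ on the closed span of $\Omega$. Two independent samples lie in the same part with probability at least $1/n$, so

$$\operatorname{tr}Q=v,\qquad \operatorname{tr}Q^2=\iint\langle g,g'\rangle^2\,dg\,dg'\ge\frac{v^2}{4n}.$$

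The largest eigenvalue of $Q$ is thus at least $v/(4n)$. Its eigenspace has dimension at most $4n\le(2600r)^r\le L(d)$. On this eigenspace, $s\mapsto U_s^{-1}$ is a nontrivial continuous orthogonal representation. This contradicts Lemma 1(b). ∎

Lemma 3 controls linear tests only. The next lemma will extend that control to all definable tests.

A *difference model* is a model $M$ of the theory of our structure together with an elementary embedding $\sigma:M\to M$. An extension of it must extend $\sigma$. The embedding preserves standard parts, and it acts on $M$-definable sets and functions through their parameters.

For a $d\times d$ matrix $A$ over $M$, put $P_n=\sigma^{n-1}(A)\cdots\sigma(A)A$. Say that a vector $v$ *oscillates* if, for some coordinate $i$, the standard part of $(P_nv)_i/\|P_nv\|$ is positive for infinitely many $n$ and negative for infinitely many $n$.

**Lemma 4** *Suppose that no vector in any extension of $(M,\sigma)$ oscillates. Let $b\in M^d$, and let*

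$$x_{n+1}=\sigma^n(A)x_n+\sigma^n(b)\qquad(n\ge0)$$

*in an elementary extension of $M$. Then every $M$-definable function $\kappa$ into a fixed finite set satisfies $(\sigma^{n+1}\kappa)(x_{n+1})=(\sigma^n\kappa)(x_n)$ for some $n$.*

**Proof:** An $M$-definable map $f$ induces a continuous map $F$ on types over $M$, where

$$D\in F(q)\iff f^{-1}(\sigma D)\in q.$$

If $z$ realizes a fixed point of $F$, then setting $\sigma(z)=f(z)$ extends the difference model. We use two sources of fixed points.

*(i) Monotone maps.* Let $Z$ be a nonempty closed $F$-invariant set of types of one element, and suppose that $f$ is non-decreasing on their realizations. Then $F$ preserves their order. It maps a minimal nonempty closed invariant subset of $Z$ onto itself, so it fixes the greatest element of that subset.

*(ii) Compact spaces.* Let $f$ be either an invertible linear map acting on a complex projective space $Y$, or a map $z\mapsto\lambda z+\beta$ acting on the closed disc $Y$ obtained by adding a circle of directions to the complex plane. We claim that $F$ has a fixed point.

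Otherwise, compactness gives a finite partition $\{D_i(c)\}$ of $Y$, with parameter $c$ in $M$, such that $z\in D_i(c)$ always implies $f(z)\notin D_i(\sigma c)$. The parameters $c$ and $\sigma c$ have the same type, so they lie in the same cell of Hardt's theorem.

For real $c,c'$ in that cell, there is a homeomorphism $h$ of $Y$, isotopic to the identity, that carries each $D_i(c')$ to $D_i(c)$. For every real $f$ of the stated form, $h\circ f$ has a fixed point. On the disc this is Brouwer's theorem. On projective space it is Lefschetz's theorem, since $h\circ f$ is homotopic to the identity and the Euler characteristic is nonzero. So some $z$ and $i$ satisfy $z\in D_i(c)$ and $f(z)\in D_i(c')$. This first-order statement also holds in $M$, a contradiction.

*Triangular form.* We extend the difference model whenever (i) or (ii) is used. There is a nonzero complex vector $v$ with $Av=\lambda\sigma(v)$ for some $\lambda$. If $A$ is singular, take $v$ in its kernel, and otherwise use (ii). Repeating on the quotient gives an invertible complex matrix $W$ for which

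$$B=\sigma(W)^{-1}AW$$

is upper triangular. Let $\lambda_1,\dots,\lambda_d$ be its diagonal entries. For $\lambda_j\ne0$, call $\operatorname{st}(\lambda_j/|\lambda_j|)$ its *phase*.

*Every phase is 1.* Suppose that $j$ is the first index with a phase $\chi\ne1$. We solve $Bz=\lambda_j\sigma(z)$ with $z_j=1$ and $z_i=0$ for $i>j$. For $i=j-1,\dots,1$ in turn, the equation has the form

$$\sigma(z_i)=(\lambda_i/\lambda_j)z_i+\beta_i.$$

By (ii) it has a solution in the closed disc. The solution is not on the boundary, because the map either has a constant finite value or rotates the boundary by a factor with standard part $\chi^{-1}\ne1$.

Normalize $Wz$ to a unit vector $v$. Then $Av=c\,\sigma(v)$, where $c$ has phase $\chi$. Hence $P_nv=c_n\sigma^n(v)$, where $c_n$ has phase $\chi^n$. Choose $i$ with $\operatorname{st}v_i\ne0$ and put $v'=\operatorname{Re}(\overline{v_i}\,v)$. Then

$$\|P_nv'\|\le|c_n|,\qquad \operatorname{st}\frac{(P_nv')_i}{|c_n|}=|\operatorname{st}v_i|^2\operatorname{Re}\chi^n.$$

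The last expression takes each strict sign infinitely often. So $v'$ oscillates, contrary to hypothesis.

*A nonnegative diagonal.* For $\lambda_j\ne0$, multiplication by $\lambda_j/|\lambda_j|$ preserves the set of unit complex numbers with standard part 1, and it is increasing in their imaginary parts. By (i) there is such a number $\omega_j$ with $\sigma(\omega_j)=\omega_j\lambda_j/|\lambda_j|$. Multiplying column $j$ of $W$ by $\omega_j$ replaces $\lambda_j$ by $|\lambda_j|$. We may thus assume that all $\lambda_j\ge0$.

*Conclusion.* Let $f(x)=Ax+b$ and $D=\{x:(\sigma\kappa)(f(x))\ne\kappa(x)\}$. Let $Z$ be the set of types $q$ with $D\in F^n(q)$ for all $n\ge0$. It is closed and invariant, and it contains no fixed point. If the lemma fails, then $Z$ contains every extension of the type of $x_0$, so it is nonempty.

In the coordinates $z=W^{-1}x$, the map $F$ is induced by $z\mapsto Bz+\sigma(W)^{-1}b$. List the real and imaginary parts of $z_d,z_{d-1},\dots,z_1$. Each is updated by a non-decreasing function of itself that otherwise depends only on earlier entries of the list.

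By (i), the projection of $Z$ to the first entry has a fixed point, and we adjoin a realization of it to $M$. The types of the remaining entries that complete it to a member of $Z$ again form a nonempty closed invariant set. After $2d$ such steps we obtain a fixed point in $Z$, a contradiction. ∎

**Lemma 5** *Let $S$ be minimal and fix $p$, and let the unit have capacity less than $m$. Then $s\nu=t\nu$ for all $s,t\in S$ and all finite measures $\nu$ on $X_p$.*

**Proof:** By Lemma 2, applied to point masses, it suffices to show that $X=Sq$ is a single point for each $q\in X_p$. For a discrete unit this follows from Lemma 1(c), since $|X|\le k<m$.

Suppose that each letter $a$ is assigned a definable orthogonal matrix $O_a(y)$, and let $O_w(y)$ be the product along the word $w$. With $y$ realizing $p$, put

$$\rho(s)=\lim_{w\to s}\operatorname{st}O_w(y). \tag{4}$$

This is a continuous homomorphism on $S$, because $O_{ww'}(y)=O_w(w'y)O_{w'}(y)$ and $S$ fixes $p$.

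*Monotone units.* Let $O_a(y)=1$ when the update is non-decreasing, and $-1$ otherwise. By Lemma 1(b), $\rho$ is trivial. So every $s\in S$ is a limit of words whose updates are non-decreasing above $p$. Acting on the type of a triple $(y,x,x')$ with $x\le x'$ shows that $s$ preserves the order of $X_p$.

The compact set $X$ has a greatest element $q^+$, and $uq^+$ is the greatest element of $uX$. The group $uS$ permutes $uX$ and preserves its order, so it fixes $uq^+$. By Lemma 1(a), $X=Suq^+$ is a single point.

*Linear and orthogonal units.* Suppose that $X$ has more than one point. Take $\kappa$ from Lemma 1(c) and extend it to a definable function. A transitive permutation group on a finite set of at least two points has an element with no fixed point. Choose $\gamma\in S$ such that $\eta(\gamma)$ fixes no point of $G/K$.

Start from $(y_0,x_0)$ of type $q$ and apply words $w_1,\dots,w_n$ in turn. Let $(y_j,x_j)$ be the successive states, and let $x\mapsto A_jx+b_j$ be the map applied by $w_j$. Take the limit of the joint type of these objects as $w_1\to\gamma$, then as $w_2\to\gamma$, and so on. The limits for different $n$ are consistent, and we realize them all together.

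The pair $(y_n,x_n)$ has type $\gamma^nq$, so

$$\kappa(y_{n+1},x_{n+1})\ne\kappa(y_n,x_n)\qquad(n\ge1). \tag{5}$$

Replacing $q$ by $uq$ at the outset makes (5) hold for $n=0$ as well.

Since $\gamma p=p$, the sequences $(y_0,A_1,b_1,y_1,\dots)$ and $(y_1,A_2,b_2,y_2,\dots)$ have the same type. The shift therefore makes the definable closure of the first sequence a difference model, in which $P_n=A_n\cdots A_1$. We show that no vector in any extension oscillates. Then (5) contradicts Lemma 4, applied to $\kappa(y_0,\cdot)$.

For an orthogonal unit, apply (4) to the orthogonal parts of the matrices, using the identity for a zero matrix. Again $\rho$ is trivial by Lemma 1(b). So each $A_n$ is a nonnegative multiple of a matrix with standard part $I$, and no vector oscillates.

For a linear unit, fix a row $i$ and put $c^l_n=(P_n)_{il}$. For a set $J$ of $j$ columns, define

$$C_J(n)=\det\big(c^l_{n+h}\big)_{0\le h<j,\ l\in J}.$$

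Let $\xi_h$ be row $i$ of $A_{n+h}\cdots A_{n+1}$, and let $e_J$ be the wedge of the basis vectors indexed by $J$. The Cauchy–Binet formula gives

$$C_J(n)=(\xi_0\wedge\dots\wedge\xi_{j-1})\,(\Lambda^jP_n)\,e_J.$$

Consider the auxiliary unit $x\mapsto\Lambda^jA_w(y)\,x$, of dimension $\binom dj\le2^d$. The pair $(y_n,(\Lambda^jP_n)e_J)$ has type $\gamma^nq_J$, where $q_J$ is the type of $(y_0,e_J)$. For any fixed choice of the next $j-1$ words, $\xi_0\wedge\dots\wedge\xi_{j-1}$ is a definable function of $y_n$. By Lemma 3, the resulting sign is independent of $n\ge1$. The limits over those words are taken after the limits over $w_1,\dots,w_n$. Hence the sign of each $C_J(n)$ is independent of $n\ge1$.

This property implies that every linear combination $c$ of the sequences $c^l$, over any ordered extension field, has eventually constant sign. We argue by induction on the number of sequences. If $c^1$ is zero, discard it. Otherwise $c^1$ has constant nonzero sign. The first differences of $c^l/c^1$, for $l\ge2$, then have determinants

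$$\frac{C_{\{1\}\cup J}(n)}{c^1_n\cdots c^1_{n+|J|}},$$

whose signs are again constant. By induction, the first difference of $c/c^1$ has eventually constant sign. So $c/c^1$ is eventually monotone, and $c$ has eventually constant sign.

Every sequence $(P_nv)_i$ is such a combination, so no vector oscillates. ∎

We now turn to random input. Consider a stationary process $b=(a_n,p_n)_{n\in\mathbb Z}$ of letters and types with $p_n=a_np_{n-1}$, and let $\tau$ be its shift. Call a measurable map $\pi$ from $b$ to probability distributions on $\mathrm{Sym}(m)$ a *tracker* if, almost surely,

$$\pi(\tau b)=\eta(a_1)\,\pi(b).$$

Call the process *blind* if the values of every tracker are almost surely $G$-invariant.

**Lemma 6** *Suppose that the letters are independent and identically distributed with full support, and are independent of $(p_n)$. Then the process is blind.*

**Proof:** Let $\pi$ be a tracker and let $\varepsilon>0$. Approximate $\pi$ within $\varepsilon$ in $L^1$ by a distribution-valued map $\pi'$ that depends only on $(p_n)$ and $a_{-r},\dots,a_r$. Then

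$$\mathbb E\,\big\|\pi'(\tau^nb)-\eta(a_n\cdots a_1)\pi'(b)\big\|_1\le2\varepsilon.$$

Products of two letters generate $G$ and include the identity. A long random product is therefore nearly uniform on a coset of $G$. Condition on $(p_n)$ and on the two windows of letters on which $\pi'(b)$ and $\pi'(\tau^nb)$ depend. Average over the letters between the windows. For large $n$, convexity puts $\pi'\circ\tau^n$ within $3\varepsilon$ of a map with $G$-invariant values. So $\pi$ is within $4\varepsilon$ of such a map, for every $\varepsilon$. ∎

**Lemma 7** *Let $b'=(a_n,q_n)$ be a stationary process for the first $j$ units, and let $b=(a_n,p_n)$ be its restriction to the first $j-1$. If $b$ is blind and unit $j$ has capacity less than $m$, then $b'$ is blind.*

**Proof:** Let $\pi$ be a tracker for $b'$. Draw $g_0$ from $\pi(b')$, and define $g_n=\eta(a_n)g_{n-1}$ for all integers $n$. The enlarged process is stationary. Define finite measures on $X_{p_0}$ by

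$$\mu(b,g)(D)=\Pr[q_0\in D,\ g_0=g\mid b].$$

With $w_n=a_n\cdots a_1$, stationarity gives

$$w_n\,\mu(b,g)=\mu\big(\tau^nb,\eta(w_n)g\big). \tag{6}$$

The tuple $\Phi(b)=\big(p_0,(\mu(b,g))_g\big)$ lies in a compact metrizable space. Fix a set $O$ from a countable base of that space. Let $R(b)$ consist of the permutations $h^{-1}$ such that, for infinitely many $n>0$, both $\Phi(\tau^nb)\in O$ and $\eta(w_n)=h$.

We have $R(\tau b)=\eta(a_1)R(b)$. So the uniform distribution on $R(b)$, or on $\mathrm{Sym}(m)$ when $R(b)$ is empty, is a tracker for $b$. By blindness, $R(b)$ is almost surely a union of cosets of $G$.

The map $(b,g)\mapsto(\tau b,\eta(a_1)g)$ preserves the product of the law of $b$ with the uniform distribution. By Poincaré recurrence, $R(b)$ contains the identity for almost every $b$ with $\Phi(b)\in O$. It therefore contains $G$.

Thus, for almost every $b$ and every $h\in G$, there is a sequence of times along which $\eta(w_n)=h$ and $\Phi(\tau^nb)\to\Phi(b)$. By (6), a cluster point of these words lies in the closed semigroup

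$$S_0=\big\{s:\ \eta(s)\in G,\quad sp_0=p_0,\quad s\mu(b,g)=\mu(b,\eta(s)g)\text{ for all }g\big\}.$$

So $\eta(S_0)=G$. Applying Lemma 5 to a minimal subsemigroup of $S_0$ gives $\mu(b,hg)=\mu(b,g)$ for all $h\in G$. In other words, the conditional law of $g_0$ given $(b,q_0)$ is $G$-invariant.

By stationarity, the same holds for $g_{-n}$ given $(b,q_{-n})$. Since $G$ is normal, it holds for $g_0$ given $(b,q_{-n})$. As $n\to\infty$, this information increases to all of $b'$. Martingale convergence shows that $\pi(b')$ is $G$-invariant. ∎

**Theorem 1** *Let $m\ge5$. Fix an RCC architecture, definable in an o-minimal expansion of the real field, with any finite number of discrete, monotone, orthogonal and linear units, each of capacity less than $m$. Draw the input letters independently from a fixed distribution with full support, and let $\mathrm{state}(t)$ be the state of $RF^m$. Then*

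$$\lim_{T\to\infty}\ \sup\ \left|\frac1T\sum_{t=1}^T\Pr[\mathrm{out}(t)=\mathrm{state}(t)]-\frac1m\right|=0,$$

*where the output takes values in the states of $RF^m$, and the supremum is over all initial values of the units and all weight sequences in $\Theta$. The same holds for random initial values and weights that are independent of the input.*

**Proof:** The random case follows from the deterministic one by averaging. Suppose that the deterministic statement fails by some $\varepsilon>0$ along horizons $T_i\to\infty$, with weights and initial values depending on $i$.

Let $z(t)$ be the type of the whole state and let $g(t)=\eta(a(t)\cdots a(1))$. Choose $t$ uniformly from $\{1,\dots,T_i\}$ and consider the sequence

$$\big(a(t+n),z(t+n),g(t+n)\big)_{n\in\mathbb Z},$$

filled in arbitrarily before time 1. By compactness, a subsequence of these laws converges to a stationary process $(a_n,z_n,g_n)$. The update equations are closed conditions, so they hold in the limit.

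In the limit, the letters are independent with the given distribution. They are also independent of the types of the weight sequences, because those types are deterministic at each time. By Lemma 6, the process for zero units is blind. Applying Lemma 7 to each unit in turn shows that $(a_n,z_n)$ is blind.

The conditional law of $g_0$ given $(a_n,z_n)$ is a tracker, so it is $G$-invariant. Since $G$ acts transitively on the $m$ states, the state of the FSA is uniform and independent of the output. The two agree with probability $1/m$.

Agreement is a clopen event, so its probability is the limit of the average accuracies. This contradicts the choice of $\varepsilon$. ∎

## 4 Continuous Transfer Functions

The real field with the exponential function and all restricted analytic functions is o-minimal (van den Dries and Miller, 1994). The definability assumption therefore holds for any finite combination of arithmetic, comparisons, sigmoid, tanh, ReLU, softmax and normalization, and of sine and cosine on bounded intervals.

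A classical sigmoid unit is monotone, whatever the sign of its self-weight. A complex diagonal recurrence consists of orthogonal units of dimension 2. A network of such units with definable gates and readout can thus only guess on $RF^5$.

A matrix recurrence $H(t)=A(t)H(t-1)+B(t)$ with $d\times d$ gates, as in DeltaNet, has one linear unit for each column of $H$. A single ring FSA therefore defeats all definable stacks of such layers, whatever their depth and number of heads. Arbitrary positional encodings and internal noise are covered by placing them in $\theta(t)$.

Neither assumption of Section 1 can simply be removed. With letters numbered $1,\dots,m$, the unit $x\mapsto(x+a)/(m+1)$ started at 0 records its whole input, so an unrestricted readout could model any FSA. A scalar unit with an unrestricted piecewise linear self-dependence could interpolate any transition table. The theorem makes no claim about non-monotone self-connections such as radial-basis functions.

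## 5 Conclusion

A definable RCC network of monotone units and linear units of bounded dimension has no lasting advantage over guessing on a sufficiently large ring FSA. More units, exact arithmetic and changing weights do not help.

Two of the thresholds are exact. One $k$-valued unit models $RF^k$. One orthogonal unit of dimension $d$ models $RF^{d+1}$, by permuting the vertices of a regular simplex. For $k\ge4$ and $d\ge71$ respectively, one further state takes the best limiting accuracy from perfect to chance.

For general linear units, the threshold lies between $d+1$ and $L(d)+1$, and the proof does not close this gap. It also gives no rate of convergence.
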